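# A Perturbed Projection Algorithm with Nesterov-Type Inertia for the Consistent Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the sets of a consistent split feasibility problem must be approximated when the algorithm of Dang, Gao, and Han (2012) is run with large inertia and no safeguard. The relaxation $\alpha\in(0,1]$ is constant, the step size satisfies $\gamma\|A\|^2<\alpha$, and the inertial parameters are $(t_{k-1}-1)/t_k$, where $1\le t_k\le t_{k-1}+\kappa$ and $\kappa<1$. Suppose that the $\rho$-distances to the true sets are at most $(1+\rho)\varepsilon_k$ for all $\rho$. If $\sum t_k^2\varepsilon_k^2<\infty$, the iterates converge weakly to a solution, with infeasibility $O(1/t_k)$. For each such $\{t_k\}$, this condition is also necessary for a guarantee valid in all Hilbert spaces. For Nesterov's parameters it admits $\varepsilon_k=k^{-\beta}$ with $\beta>3/2$, whereas the usual condition for inexact accelerated methods requires $\beta>2$. A billiard construction shows that the exponent $3/2$ cannot be lowered even in $\mathbb R^4$.

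## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for an element of
$$S=\{x\in C: Ax\in Q\}.\tag{1.1}$$
The problem is consistent if $S\ne\emptyset$. Byrne's CQ algorithm [2] uses one projection onto each set per step. Zhao and Yang [3] allowed the sets to be replaced by approximations $C_k$ and $Q_k$, which leads to the operators
$$N_k=P_{C_k}\bigl(I-\gamma A^*(I-P_{Q_k})A\bigr).\tag{1.2}$$

Dang, Gao, and Han [4] added inertia:
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kN_ky^k.\tag{1.3}$$
They obtained convergence in finite dimensions [4, Theorems 3.3 and 3.4] when $\gamma\|A\|^2<2$, $\sum\alpha_k(1-\alpha_k)=\infty$, and
$$\sum_k\alpha_k\bigl(d_\rho(C_k,C)+d_\rho(Q_k,Q)\bigr)<\infty\quad\text{for all }\rho>0,\tag{1.4}$$
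where $d_\rho$ is defined in Section 2. Their inertial parameters stay away from $1$, and a safeguard forces $\sum\theta_k\|x^k-x^{k-1}\|<\infty$. Thus the inertia is treated as a summable error, and no rate is obtained.

Cortild and Peypouquet [5] dispense with such safeguards for general Krasnoselskii–Mann iterations. They assume $\sup\theta_k<1$ and summable errors, or square-summable errors for quasi-contractions. De Bernardi and Miglierina [6, 7] study perturbed alternating projections without inertia, with geometric assumptions in place of summability.

Acceleration in the sense of Nesterov [8, 9] uses $\theta_k=(t_{k-1}-1)/t_k$ with $t_k$ of order $k$. Convergence of the iterates was proved in [10] and, for the critical parameters, in [11, 12]. Inexact versions are studied in [13–15], and Salzo [16] recently covered the critical parameters. For absolute errors $e_k$, these analyses retain acceleration under conditions of the type
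$$\sum_k t_k\|e_k\|<\infty.\tag{1.5}$$
For errors of size $k^{-\beta}$, this means $\beta>2$.

In this paper we extend the convergence theorem of [4] to unsafeguarded inertia, up to and beyond Nesterov's, and we replace (1.5) by
$$\sum_k t_k^2\varepsilon_k^2<\infty,\tag{1.6}$$
where $\varepsilon_k$ is a normalized $\rho$-distance to the true sets. We prove weak convergence and the feasibility rate $O(1/t_k)$. Condition (1.6) is exact in Hilbert space. When $t_k$ is of order $k$, the resulting threshold $k^{-3/2}$ is sharp up to logarithmic factors already in $\mathbb R^4$. For slowly varying sets, a second theorem requires still less accuracy.

These results assume consistency, a constant relaxation $\alpha$, and $\gamma\|A\|^2<\alpha$, so they do not cover every parameter choice in [4]. Consistency cannot be dropped (Remark 4.4). We do not claim that the step size bound is optimal.

Section 2 collects the tools. Section 3 contains the algorithm and the convergence theorems, and Section 4 proves sharpness.

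## 2. Preliminaries

All sets onto which we project are nonempty, closed, and convex. The normal cone of $D$ at $p\in D$ is
$$\mathcal N_D(p)=\{\nu:\langle\nu,x-p\rangle\le0\text{ for all }x\in D\}.$$
Thus $p=P_Dw$ exactly when $w-p\in\mathcal N_D(p)$. For $\nu\in\mathcal N_D(p)$ and arbitrary $x$,
$$\langle\nu,x-p\rangle\le\|\nu\|\operatorname{dist}(x,D).\tag{2.1}$$

**Definition 2.1.** The $\rho$-distance of two sets and its normalized form are
$$d_\rho(D',D)=\sup_{\|x\|\le\rho}\|P_{D'}x-P_Dx\|,\qquad d_*(D',D)=\sup_{\rho\ge0}\frac{d_\rho(D',D)}{1+\rho}.$$
The excess of $D'$ over $D$ is $\operatorname{ex}(D',D)=\sup_{x\in D'}\operatorname{dist}(x,D)$.

Since $I-P_D$ is nonexpansive, translations satisfy $d_*(D+b,D)\le\|b\|$.

**Definition 2.2.** The sets $D_k$ Mosco-converge to $D$ if $\operatorname{dist}(x,D_k)\to0$ for each $x\in D$, and every weak limit of points $x_j\in D_{k_j}$ with $k_j\to\infty$ lies in $D$.

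The first lemma says that a normal to a perturbed set is, up to a small *relative* error, a normal to the true set at a nearby point.

**Lemma 2.3.** *(i) Let $d_*(D',D)\le\varepsilon$ and $\nu\in\mathcal N_{D'}(p)$. There exist $h$ with $p+h\in D$ and $\tilde\nu\in\mathcal N_D(p+h)$ such that*
$$\|h\|\le2\varepsilon(1+\|p\|),\qquad\|\tilde\nu-\nu\|\le2\varepsilon\|\nu\|.$$

*(ii) If $\|x\|\le\rho$ for all $x\in D'$, then $d_*(D',D)\le(\rho+2)\,d_{\rho+1}(D',D)$.*

*Proof.* (i) If $\nu=0$, take $h=P_Dp-p$ and $\tilde\nu=0$. Otherwise, for $M>0$, put $w=p+M\nu/\|\nu\|$ and $h=P_Dw-p=P_Dw-P_{D'}w$. Then
$$\tilde\nu:=\nu-\|\nu\|h/M\in\mathcal N_D(p+h).\tag{2.2}$$
For $M=1+\|p\|$ we have $\|h\|\le\varepsilon(1+\|w\|)\le2\varepsilon M$, which gives both bounds.

(ii) Only points $x\notin D'$ need attention. Use (2.2) with $p=P_{D'}x$, $\nu=x-p$, and $M=1$. It gives $P_D(x+(1-\|\nu\|)h)=p+h$. Hence
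$$\|P_Dx-p\|\le(2+\|\nu\|)\|h\|\le(2+\rho+\|x\|)\,d_{\rho+1}(D',D).\qquad\square$$

By (ii), for uniformly bounded sets, $d_*$ is equivalent to a single one of the distances in (1.4).

**Lemma 2.4.** *Let $E_k,b_k,\delta_k\ge0$ satisfy $\sum\delta_k<\infty$ and*
$$E_k\le E_{k-1}-b_k+\delta_k\Bigl(1+\max_{j<k}E_j\Bigr).$$
*Then $\{E_k\}$ converges and $\sum b_k<\infty$.*

*Proof.* The quantity $1+\max_{j\le k}E_j$ grows at step $k$ by a factor of at most $1+\delta_k$, so it is bounded. The last term of the inequality is therefore summable, and both claims follow. $\square$

The next argument is due to Jang and Ryu [11] and to Boţ, Fadili, and Nguyen [12].

**Lemma 2.5.** *Let $t_k\ge1$, $\sum1/t_k=\infty$, and $x^{k+1}=(1-1/t_k)x^k+u^{k+1}/t_k$.*

*(i) If $\langle u^k,w\rangle\to l$, then $\langle x^k,w\rangle\to l$.*

*(ii) Suppose that a nonempty set $S$ contains all weak cluster points of $\{x^k\}$. Suppose also that there are $\beta_k\ge0$ such that $\|u^k-z\|^2+\beta_k$ converges for every $z\in S$. Then $\{x^k\}$ converges weakly to a point of $S$.*

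*Proof.* For $k>j$, the point $x^k$ is a convex combination of $x^j,u^{j+1},\dots,u^k$, and the weight of $x^j$ tends to zero as $k\to\infty$. This proves (i), and it also shows that $\{x^k\}$ is bounded in (ii). If $z,z'$ are weak cluster points, subtraction shows that $\langle u^k,z-z'\rangle$ converges. By (i), so does $\langle x^k,z-z'\rangle$, whence $z=z'$. $\square$

## 3. The Accelerated Perturbed Algorithm and Its Convergence for the SFP

Let $N_k$ be given by (1.2), and put
$$\varepsilon_k=d_*(C_k,C)+d_*(Q_k,Q).$$

**Algorithm 3.1.** Choose $\alpha\in(0,1]$, $\gamma>0$, $\kappa\in[0,1)$, and $\{t_k\}_{k\ge0}\subset[1,\infty)$ with $t_k\le t_{k-1}+\kappa$. Starting from $x^0,x^1\in H_1$, compute for $k\ge1$
$$\theta_k=\frac{t_{k-1}-1}{t_k},\qquad y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha)y^k+\alpha N_ky^k.\tag{3.1}$$

The admissible choices include:

- every constant $\theta\in[0,1)$, with $t_k=1/(1-\theta)$;
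- Nesterov's rule $t_0=1$, $t_k=\bigl(1+\sqrt{1+4t_{k-1}^2}\bigr)/2$;
- $\theta_k=(k-1)/(k+a-1)$ for any $a>2$, with $t_k=1+k/(a-1)$.

For general convex minimization the accelerated range is $a\ge3$. That squares of convex functions tolerate smaller $a$ is known from the unperturbed continuous-time theory [17, 18].

Set
$$s_k=t_k-1,\qquad r_k=y^k-N_ky^k,\qquad u^k=x^k+s_{k-1}(x^k-x^{k-1}).$$
Then
$$u^k=t_ky^k-s_kx^k,\qquad u^{k+1}=t_kx^{k+1}-s_kx^k=u^k-\alpha t_kr_k.\tag{3.2}$$
Since $t_k\le t_0+k$, Lemma 2.5 applies to these sequences. We also have
$$0\le s_k\le t_{k-1},\qquad t_{k-1}^2-s_k^2\ge(1-\kappa)t_{k-1}.\tag{3.3}$$

Multiplying $A$, $Q$, and $Q_k$ by $\sqrt\gamma$ and replacing $\gamma$ by $1$ leaves $N_k$ and $S$ unchanged. It changes all distances by at most constant factors. In the notation and proofs of this section we therefore take $\gamma=1$. Write $Jx=(x,Ax)$ and
$$q_k=(I-P_{Q_k})Ay^k,\qquad p_k=Jy^k-(r_k,q_k),\qquad\nu_k=(r_k-A^*q_k,\ q_k).$$
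Then $p_k=(N_ky^k,P_{Q_k}Ay^k)$ and $\nu_k\in\mathcal N_{C_k\times Q_k}(p_k)$. If $\|A\|\le1$, then also
$$\|Jx^{k+1}-p_k\|\le\|r_k\|+\|q_k\|\le3\|\nu_k\|.\tag{3.4}$$

The following energy estimate retains a term that controls differences of consecutive normals. Differences of consecutive gradients play a related role in [19].

**Lemma 3.2.** *Let $\gamma=1$ and $\|A\|^2<\alpha$. There exist $c>0$ and numbers $W_k\ge c\|\nu_k\|^2$ and $\Delta_k\ge0$ with the following property. For every $z\in H_1$ and $k\ge2$, the vector $\xi_k=t_kp_k-s_kp_{k-1}-Jz$ satisfies*
$$\frac1\alpha\|u^{k+1}-z\|^2+t_k^2W_k+c\Delta_k^2\le\frac1\alpha\|u^k-z\|^2+s_k^2W_{k-1}-2t_k\langle\nu_k,\xi_k\rangle,\tag{3.5}$$
$$\|t_k\nu_k-s_k\nu_{k-1}\|\le2\Delta_k,\qquad\|\xi_k\|\le2\|u^k-z\|+\Delta_k.\tag{3.6}$$

*Proof.* Put $R=t_kr_k$, $R'=s_kr_{k-1}$, $G=t_kq_k$, $G'=s_kq_{k-1}$, and
$$\Delta_k=\|R\|+\|R'\|+\|G-G'\|.$$
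From $x^k=y^{k-1}-\alpha r_{k-1}$ and (3.2) we get $t_ky^k-s_ky^{k-1}=u^k-\alpha R'$. Consequently
$$\xi_k=J(u^k-z)-\bigl(R-(1-\alpha)R',\ G-G'+\alpha AR'\bigr).\tag{3.7}$$
This identity and the definition of $\nu_k$ give (3.6).

Take the inner product of (3.7) with $t_k\nu_k=(R-A^*G,G)$. Since $u^{k+1}=u^k-\alpha R$, we obtain
$$\frac1\alpha\bigl(\|u^k-z\|^2-\|u^{k+1}-z\|^2\bigr)=2\langle R,u^k-z\rangle-\alpha\|R\|^2=2t_k\langle\nu_k,\xi_k\rangle+\Phi,$$
where
$$\Phi=(2-\alpha)\|R\|^2-2(1-\alpha)\langle R,R'\rangle-2\langle A^*G,R-R'\rangle+2\langle G,G-G'\rangle.$$
Let $\eta=(\alpha-\|A\|^2)/2$ and
$$W_k=(1-\eta)\|r_k\|^2-2\langle A^*q_k,r_k\rangle+\|q_k\|^2.$$
Expanding the squares gives
$$\begin{aligned}\Phi={}&t_k^2W_k-s_k^2W_{k-1}+(1-\alpha)\|R-R'\|^2+\eta\|R\|^2\\&+\Bigl[(\alpha-\eta)\|R'\|^2+2\langle A^*(G-G'),R'\rangle+\|G-G'\|^2\Bigr].\end{aligned}$$
We have $\|A\|^2<\alpha-\eta\le1-\eta$. Hence the bracket dominates a fixed positive multiple of $\|R'\|^2+\|G-G'\|^2$, and $W_k$ dominates a fixed positive multiple of $\|r_k\|^2+\|q_k\|^2$. The lemma follows. $\square$

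**Theorem 3.3.** *Suppose that $S\ne\emptyset$, $\gamma\|A\|^2<\alpha$, and*
$$\sum_{k\ge1}t_k^2\varepsilon_k^2<\infty.\tag{3.8}$$
*Then every sequence generated by Algorithm 3.1 converges weakly to a point of $S$, and*
$$\operatorname{dist}(x^{k+1},C)+\operatorname{dist}(Ax^{k+1},Q)=O(1/t_k).\tag{3.9}$$

*Proof.* Fix $z\in S$. The letter $L$ denotes constants independent of $k$. Put
$$a_k=t_k\varepsilon_k+t_{k-1}\varepsilon_{k-1},\qquad M_k=1+\|x^1-z\|+\max_{1\le j\le k}\|u^j-z\|.$$
Then $\sum a_k^2<\infty$. By (3.2), $y^k$ lies in the convex hull of $x^1,u^1,\dots,u^k$. The projections are nonexpansive, and the points $P_{C_k}0$ and $P_{Q_k}0$ are bounded. Therefore
$$\|p_k\|+\|\nu_k\|\le LM_k.\tag{3.10}$$

We first pass to the true sets. Since $d_*(C_k\times Q_k,C\times Q)\le\varepsilon_k$, Lemma 2.3 provides $\tilde p_k=p_k+h_k\in C\times Q$ and $\tilde\nu_k\in\mathcal N_{C\times Q}(\tilde p_k)$, both independent of $z$, with
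$$\|h_k\|\le L\varepsilon_kM_k,\qquad\|\tilde\nu_k-\nu_k\|\le2\varepsilon_k\|\nu_k\|.\tag{3.11}$$
Define
$$\tilde\xi_k=\xi_k+t_kh_k-s_kh_{k-1}=s_k(\tilde p_k-\tilde p_{k-1})+(\tilde p_k-Jz).$$
Both $\tilde p_{k-1}$ and $Jz$ belong to $C\times Q$, so $\langle\tilde\nu_k,\tilde\xi_k\rangle\ge0$. It follows that
$$\begin{aligned}-t_k\langle\nu_k,\xi_k\rangle\le{}&t_k^2\langle\nu_k,h_k\rangle-s_k^2\langle\nu_{k-1},h_{k-1}\rangle\\&-s_k\langle t_k\nu_k-s_k\nu_{k-1},h_{k-1}\rangle+2t_k\varepsilon_k\|\nu_k\|\|\tilde\xi_k\|.\end{aligned}\tag{3.12}$$

We next estimate the second line of (3.12). By (3.3), (3.6), and (3.11), its first term is at most $La_kM_k\Delta_k$, and $\|\tilde\xi_k\|\le L(M_k+\Delta_k)$. Moreover, (3.6) gives $\|\nu_k\|\le\|\nu_{k-1}\|+2\Delta_k$. Use this bound in the product $\|\nu_k\|M_k$, and use (3.10) in the product $\|\nu_k\|\Delta_k$. The second line of (3.12) is then at most
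$$La_kM_k\bigl(\|\nu_{k-1}\|+\Delta_k\bigr).\tag{3.13}$$

The two remaining terms of (3.12) are absorbed into the energy. Let
$$F_k=W_k-2\langle\nu_k,h_k\rangle+\frac2c\|h_k\|^2\ge\frac c2\|\nu_k\|^2,\qquad E_k=\frac1\alpha\|u^{k+1}-z\|^2+t_k^2F_k.$$
Combining (3.5) with (3.11)–(3.13) yields
$$E_k\le E_{k-1}-(t_{k-1}^2-s_k^2)F_{k-1}-c\Delta_k^2+La_k^2M_k^2+La_kM_k\bigl(\|\nu_{k-1}\|+\Delta_k\bigr).$$
By (3.3), $t_{k-1}\ge1$, and Young's inequality,
$$E_k\le E_{k-1}-\frac{c(1-\kappa)}4t_{k-1}\|\nu_{k-1}\|^2+La_k^2M_k^2.$$
Since $M_k^2\le L(1+\max_{j<k}E_j)$, Lemma 2.4 shows that $\{E_k\}$ converges and $\sum t_k\|\nu_k\|^2<\infty$. In particular, $M_k$ and $t_k\|\nu_k\|$ are bounded, and $\nu_k\to0$.

Finally, (3.4) and (3.11) give
$$\operatorname{dist}(Jx^{k+1},C\times Q)\le3\|\nu_k\|+L\varepsilon_k.$$
The right side is $O(1/t_k)$ and tends to zero. This proves (3.9) and shows that all weak cluster points lie in $S$. As $F_k$ does not depend on $z$, Lemma 2.5(ii) completes the proof. $\square$

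Condition (3.8) allows the sets to change arbitrarily from one step to the next. Less accuracy is needed when they change slowly.

**Theorem 3.4.** *Suppose that $S\ne\emptyset$, $\gamma\|A\|^2<\alpha$, and $C_k$, $Q_k$ Mosco-converge to $C$, $Q$. Assume that*
$$\sum_kt_k\bigl(\operatorname{dist}(z,C_k)+\operatorname{dist}(Az,Q_k)\bigr)^2<\infty\quad\text{for every }z\in S,\tag{3.14}$$
$$\sum_kt_k(t_k-1)^2\bigl(\operatorname{ex}(C_{k-1},C_k)+\operatorname{ex}(Q_{k-1},Q_k)\bigr)^2<\infty.\tag{3.15}$$
*Then every sequence generated by Algorithm 3.1 converges weakly to a point of $S$, and*
$$\operatorname{dist}(x^{k+1},C_k)+\operatorname{dist}(Ax^{k+1},Q_k)=O(1/t_k).$$

*Proof.* Fix $z\in S$ and put
$$\zeta_k=s_k\operatorname{dist}(p_{k-1},C_k\times Q_k)+\operatorname{dist}(Jz,C_k\times Q_k).$$
The hypotheses give $\sum t_k\zeta_k^2<\infty$. By (2.1) and (3.6),
$$-t_k\langle\nu_k,\xi_k\rangle\le t_k\|\nu_k\|\zeta_k\le\bigl(s_k\|\nu_{k-1}\|+2\Delta_k\bigr)\zeta_k.$$
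Let $E_k=\alpha^{-1}\|u^{k+1}-z\|^2+t_k^2W_k$. Using (3.3), (3.5), $s_k^2\le t_{k-1}t_k$, and Young's inequality, we get
$$E_k\le E_{k-1}-\frac{c(1-\kappa)}2t_{k-1}\|\nu_{k-1}\|^2+Lt_k\zeta_k^2.$$
Thus $\{E_k\}$ converges, $t_k\|\nu_k\|$ is bounded, and $\nu_k\to0$. The rate follows from (3.4). By (3.4) and Mosco convergence, all weak cluster points lie in $S$, and Lemma 2.5(ii) applies. $\square$

**Remark 3.5.** Condition (3.15) holds for all increasing sequences of sets. For Nesterov's parameters, Theorem 3.4 also applies if, for some $\beta>1$, the Hausdorff distances to the true sets are $O(k^{-\beta})$ and those between consecutive sets are $O(k^{-\beta-1})$. This is the range of exponents that (1.4) allows, with constant relaxation, for the unaccelerated method.

## 4. The Sharpness of the Convergence Condition for the SFP

We begin with the exact converse of Theorem 3.3.

**Theorem 4.1.** *Fix any parameters in Algorithm 3.1, and let $\delta_k\ge0$ satisfy $\sum t_k^2\delta_k^2=\infty$. There exist a consistent SFP in $\ell^2$ with $\|A\|=1$, perturbed sets with $\varepsilon_k\le\delta_k$, and starting points such that $\|x^k\|\to\infty$.*

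*Proof.* Let $A=I$ and $Q_k=Q=\ell^2$, and let $C$ be the cone of nonnegative sequences. Take $C_k=C+\delta_ke_k$, where $\{e_k\}$ is the standard basis, and start from $x^0=x^1=0$.

By induction, $x^k\ge x^{k-1}\ge0$ coordinatewise, $x^k$ is supported on the coordinates below $k$, and $N_ky^k=y^k+\delta_ke_k$. Hence (3.2) gives
$$u^{k+1}=\alpha\sum_{j\le k}t_j\delta_je_j.$$
By Lemma 2.5(i), the $j$th coordinate of $x^k$ tends to $\alpha t_j\delta_j$. Fatou's lemma now gives $\|x^k\|\to\infty$. $\square$

This proof uses a new direction at every step. In finite dimensions we use instead a spiralling billiard path, which gains speed through many small impulses normal to the walls and then loses it again. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, put $v=(0,1)$, and let
$$B(\tau)=\{(w,Z):|w|\le\tau(1-|Z|)\}$$
be the double cone with tips $\pm v$.

**Lemma 4.2.** *For every sufficiently large integer $m$ there exist a polytope $D_m$ and a continuous piecewise linear path $X:\mathbb R\to D_m$ with these properties.*

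*(i) $B(1/(2m))\subset D_m\subset B(1/m)$.*

*(ii) $\|X(\pm s)\mp v\|\le2e^{-s/m^2}$ for $s\ge0$.*

*(iii) The break times of $X$ are at least $1/2$ apart. At each break time $\bar s$, the vector $n=X'(\bar s-)-X'(\bar s+)$ satisfies $\|n\|\le32m^{-3}$. Whenever $|s-\bar s|\le1/100$, there is $p\in D_m$ with $n\in\mathcal N_{D_m}(p)$ and $\|p-X(s)\|\le\|n\|$.*

*Proof.* Asymptotic relations refer to $m\to\infty$. Put $\omega=2\pi/m$ and $\mu=\omega^2/8$. Define $\varrho,\tau>0$ and a small angle $\delta$ by
$$2-2\cosh(\mu+i\omega)=\varrho e^{-i\delta},\qquad\tau^2\varrho\cos\delta=2\cosh\mu-2.$$
Then $\varrho\sim\omega^2$, $\delta\sim\omega/4$, and $\tau\sim\omega/8$. For $j\in\mathbb Z$, set
$$Y_j=e^{\mu j}(\tau e^{ij\omega},1),\qquad\ell_j(w,Z)=\tau Z\cos\delta-\operatorname{Re}\bigl(we^{-i(j\omega-\delta)}\bigr).$$
The functional $\ell_j$ depends only on $j$ modulo $m$, and $\|\nabla\ell_j\|\to1$. Our choice of $\varrho,\delta,\tau$ gives
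$$n_j:=2Y_j-Y_{j-1}-Y_{j+1}=-e^{\mu j}\tau\varrho\,\nabla\ell_j,\qquad\|n_j\|\sim e^{\mu j}\tau\omega^2.\tag{4.1}$$
Also $\ell_j(Y_j)=0$, while for $l\not\equiv j\pmod m$,
$$\ell_l(Y_j)\ge e^{\mu j}\tau\bigl(\cos\delta-\cos(\omega-\delta)\bigr)\sim e^{\mu j}\tau\omega^2/4.\tag{4.2}$$
Let $Y(s)$ be the piecewise linear path with $Y(j)=Y_j$. It lies in the cone $\Gamma=\{\ell_l\ge0\text{ for all }l\}$.

We cut this path and join it to a reversed copy. The segment $Y([0,1])$ is closest to the vertical axis at
$$s_*=\frac{1-e^\mu\cos\omega}{|e^{\mu+i\omega}-1|^2}\longrightarrow\frac38.$$
Write $Y(s_*)=(w_*,Z_*)$. Then $w_*\ne0$ and $Z_*-1\sim3\omega^2/64$. Let $\Sigma$ be the half-turn about the line through $(0,Z_*)$ and $(w_*,Z_*)$. It preserves $|w|$ and sends $Z$ to $2Z_*-Z$. Define
$$D=\Gamma\cap\Sigma\Gamma,\qquad X(-s)=Y(s_*-s),\qquad X(s)=\Sigma X(-s)\quad(s\ge0).$$
The axis of $\Sigma$ is orthogonal to $Y'(s_*)$, so $X$ has no break at $0$. Its vertices are $Y_j$ and $\Sigma Y_j$ for $j\le0$, and its break times are at least $2s_*>1/2$ apart. For $j\le0$ and all $l$,
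$$\ell_l(\Sigma Y_j)\ge\tau\bigl((2Z_*-1)\cos\delta-1\bigr)\sim\tau\omega^2/16.\tag{4.3}$$
Thus all vertices, and hence the whole path, lie in $D$.

By symmetry it suffices to verify (iii) at a vertex $Y_j=X(\bar s)$ with $j\le0$. The bound on $\|n_j\|$ follows from $\tau\omega^2\sim\pi^3m^{-3}$. By (4.1)–(4.3), for large $m$, each of the $2m$ affine functions defining $D$, except $\ell_j$, is at least $\|n_j\|/20$ at $Y_j$. If $|s-\bar s|\le1/100$, then $X(s)$ is less than halfway to an adjacent vertex. These functions are therefore at least $\|n_j\|/40$ at $X(s)$.

The function $\ell_j(X(\cdot))/\|\nabla\ell_j\|$ is nonnegative and vanishes at $\bar s$, where its slope jumps by $\|n_j\|$. So $X(s)$ is within $\|n_j\|/100$ of its projection $p$ onto the plane $\{\ell_j=0\}$. The other defining functions have gradients of norm at most $2$, so they remain positive at $p$. Hence $p\in D$, and $n_j\in\mathcal N_D(p)$ by (4.1).

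Finally, apply the similarity $x\mapsto x/Z_*-v$ to $D$ and $X$. It preserves (iii). Property (i) follows from $\tau\sim\pi/(4m)$ and
$$\{|w|\le\tau Z\cos\delta\}\subset\Gamma\subset\{|w|\cos(\omega/2)\le\tau Z\cos\delta\}.$$
Property (ii) follows from $\|Y(s)\|\le\sqrt{1+\tau^2}\,e^{\mu(s+1)}$ and $\mu\ge m^{-2}$. $\square$

The idea of driving the iterates alternately to the two ends of a solution segment appears in [6, Example 4.4], without inertia or rates. Lemma 4.2 lets us do this at almost the critical accuracy.

**Theorem 4.3.** *Fix parameters in Algorithm 3.1 with $\liminf t_k/k>0$. Let $A:\mathbb R^4\to\mathbb R$ be the last coordinate and let $Q=\{0\}$. There exist a closed convex set $C\subset\mathbb R^4$ with $S\ne\emptyset$, perturbed sets with*
$$\varepsilon_k=O\bigl(k^{-3/2}\log^2k\bigr),\tag{4.4}$$
*and starting points for which the iterates are bounded and do not converge.*

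*Proof.* All iterates will have last coordinate zero, and we write $x^k,y^k\in\mathbb R^3$ for their remaining coordinates. Choose $b>0$ such that $1<bk\le t_k\le k$ for all large $k$. In particular, $\{\theta_k\}$ is bounded. We first prescribe the sequence $\{x^k\}$, which determines $y^k$ by (3.1) and $r_k=(y^k-x^{k+1})/\alpha$. We then find sets that generate it. Implied constants depend only on the parameters of the algorithm.

*Step 1: one passage between the tips.* For a large integer $K$, put
$$T=\frac{bK}{800},\qquad m=\Bigl\lfloor\sqrt{\frac{T-1}{4\log K}}\Bigr\rfloor,\qquad\chi_k=3T-4T\prod_{i=K}^{k-1}\Bigl(1-\frac1{t_i}\Bigr)\quad(k\ge K).$$
Then $\chi_K=-T$ and $0<\chi_{k+1}-\chi_k\le1/200$. For $k>K$,
$$\chi_{k+1}-\chi_k=\theta_k(\chi_k-\chi_{k-1}).\tag{4.5}$$
Let $K'$ be the first index with $\chi_{K'}\ge T$. The product above is at most $(K-1)/(k-1)$, so $K'<2K$. With $X$ from Lemma 4.2, set $x^k=X(\chi_k)$ for $K\le k\le K'$. Set $x^k=-v$ before this interval and $x^k=v$ after it.

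For $K<k<K'$, equation (4.5) gives
$$\alpha r_k=(\chi_{k+1}-\chi_k)\left[\frac{X(\chi_k)-X(\chi_{k-1})}{\chi_k-\chi_{k-1}}-\frac{X(\chi_{k+1})-X(\chi_k)}{\chi_{k+1}-\chi_k}\right].$$
The interval $[\chi_{k-1},\chi_{k+1}]$ has length at most $1/100$, so it contains at most one break time. If it contains none, the bracket is zero. Otherwise the bracket is the corresponding vector $n$ multiplied by a number in $[0,1]$. In both cases there is $p^k\in D_m$ with
$$r_k\in\mathcal N_{D_m}(p^k),\qquad\|r_k\|+\|p^k-x^{k+1}\|=O(m^{-3})=O\bigl(K^{-3/2}\log^{3/2}K\bigr).\tag{4.6}$$

At the four transition indices $k\in\{K-1,K,K',K'+1\}$, Lemma 4.2(ii) shows that $x^{k-1},x^k,x^{k+1}$ are within $2K^{-4}$ of the same tip $z$. Hence
$$\|r_k\|+\|x^{k+1}-z\|=O(K^{-4}).\tag{4.7}$$
Using $X(-s)$ in place of $X(s)$ gives a passage from $v$ to $-v$ with the same properties.

*Step 2: the set $C$.* Put $\sigma_1=1$. Given $\sigma_j$, choose a large integer $K_j$ with $\sqrt{\log K_j}\ge1/\sigma_j$, and let $m_j$ be the associated value of $m$. For $j>1$, require also $K_j\ge3K_{j-1}$ and $m_j\ge2m_{j-1}$. Then put $\sigma_{j+1}=K_j^{-4}$.

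Start at $x^0=x^1=-v$. Perform passages in alternating directions at the times $K_1,K_2,\dots$, and rest at the tips in between. The resulting sequence is bounded and does not converge.

By Lemma 4.2(i), the polytopes $D_{m_j}$ decrease to the segment $[-v,v]$. Define
$$g_j=\sum_{i\le j}\sigma_i\operatorname{dist}(\cdot,D_{m_i}),\qquad g=\lim_jg_j,\qquad C^j=\operatorname{epi}g_j,\qquad C=\operatorname{epi}g.$$
The function $g$ is convex, Lipschitz, and nonnegative, and $S=[-v,v]\times\{0\}$.

We have $0\in C\subset C^j$ and $0\le g(x)-g_j(x)\le2K_j^{-4}\|x\|$. Thus $\operatorname{dist}(P_{C^j}w,C)\le2K_j^{-4}\|w\|$ for all $w\in\mathbb R^4$, and
$$\|P_Cw-P_{C^j}w\|^2\le\operatorname{dist}(w,C)^2-\operatorname{dist}(w,C^j)^2\le6K_j^{-4}\|w\|^2.$$
Consequently
$$d_*(C^j,C)=O(K_j^{-2}).\tag{4.8}$$

*Step 3: the perturbed sets.* Put $c^k=y^k-r_k=x^{k+1}-(1-\alpha)r_k$. If $Q_k=\{-\lambda_k/\gamma\}$, then $N_k(y^k,0)=P_{C_k}(y^k,-\lambda_k)$. The algorithm therefore produces the prescribed iterate provided that
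$$(c^k,0)\in C_k,\qquad(r_k,-\lambda_k)\in\mathcal N_{C_k}(c^k,0).\tag{4.9}$$
There are three kinds of indices.

At a resting index, take $C_k=C$ and $\lambda_k=0$. Then $\varepsilon_k=0$.

At an index of the $j$th passage covered by (4.6), take $\lambda_k=\|r_k\|/\sigma_j$. The polytopes are nested, so $(p^k,0)\in C^j$. For $(x,h)\in C^j$, inequality (2.1) gives
$$\langle r_k,x-p^k\rangle\le\|r_k\|\operatorname{dist}(x,D_{m_j})\le\lambda_kg_j(x)\le\lambda_kh.$$
Hence $C_k=C^j+(c^k-p^k,0)$ satisfies (4.9). By (4.6), (4.8), and $1/\sigma_j\le\sqrt{\log K_j}$, we have $\varepsilon_k=O(K_j^{-3/2}\log^2K_j)$.

At a transition index of the $j$th passage, take $\lambda_k=K_j^{-2}$. The vector $(0,-1)\in\mathbb R^3\times\mathbb R$ is normal to $C$ at $(z,0)$. By (4.7), some rotation $\Omega$ with $\|\Omega-I\|=O(K_j^{-2})$ takes it to the direction of $(r_k,-\lambda_k)$. Put
$$Mw=(c^k,0)+\Omega\bigl(w-(z,0)\bigr),\qquad C_k=M(C).$$
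Then (4.9) holds. Since $\|Mw-w\|=O(K_j^{-2})(1+\|w\|)$ and $P_{M(C)}=MP_CM^{-1}$, we obtain $\varepsilon_k=O(K_j^{-2})$.

All indices of the $j$th passage lie in $[K_j-1,2K_j]$, so (4.4) follows. $\square$

**Remark 4.4.** Theorem 3.3 fails without consistency, even when the unperturbed CQ operator has fixed points. Take $C=\mathbb R\times\{0\}$, $A(x,h)=h$, $Q_k=Q=\{-1/\gamma\}$, and Nesterov's parameters, and start at the origin. As in (4.9), any prescribed $r_k=\pm k^{-2}$ is produced by taking $C_k$ to be the line through $(y^k-r_k,0)$ with normal $(r_k,-1)$.

By (3.2), the increments of $u^k$ have lengths $\alpha t_kk^{-2}$, which tend to zero and have infinite sum. We can therefore choose the signs so that $u^k$ stays bounded and remains alternately near $1$ and near $-1$ for as long as we wish. For sufficiently long stays, the averages $x^k$ do not converge, although $\varepsilon_k=O(k^{-2})$ and (3.8) holds.
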